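# Hidden multi-agent MILPs: Polynomial-time structure recovery under a resource margin

Claude

*Autonomous unpublished manuscript*

## Abstract

Decomposition methods find near-optimal solutions of Mixed Integer Linear Programs (MILPs) made of many small agents tied by a few resource constraints, but they must be told who the agents are. We consider a MILP that takes this form only after an unknown affine change of variables. Suppose that the coupling constraints have rank $r$, and that some point of the linear relaxation keeps satisfying them strictly when any $r$ agents move within their relaxed local sets. We show that one linear program per variable then yields coordinates in which the constraint matrix is block-angular up to a permutation. The agents may have any size and the algorithm has no parameters. Tolerance to $\sqrt r$ moving agents already forces any two such structures to share a coordinate system, and this threshold is sharp.

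Suppose next that there are at most $p$ coupling constraints and at most $k$ integer variables per agent, and that the convexified problem stays strictly feasible when tightened by $p(k+p)$ single-agent ranges of the relaxation. We compute a feasible solution whose cost exceeds the tightened value by at most $p(k+p)$ single-agent cost ranges. This takes polynomial time and polynomially many MILPs with at most $k$ integer variables, although exact recovery remains NP-hard under the same hypothesis.

**Keywords:** Multi-agent MILP, structure detection, constraint tightening, products of polytopes.

## 1. Introduction

Many large decision problems are collections of small ones that compete for a few resources. Electric vehicles charging from one feeder are an example, and so are flexible loads that jointly supply a grid service. When the individual decisions are partly discrete, the result is a constraint-coupled multi-agent MILP.

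This structure makes size manageable. With $p$ coupling constraints, the convexified problem has an optimal solution in which all but $p$ agents satisfy their integrality requirements. Holding back the consumption of $p$ agents therefore gives a feasible solution, and under a Slater condition its suboptimality does not grow with the population (Vujanic et al., 2016). Falsone et al. (2019) made the tightening adaptive. Falsone et al. (2020) added uncertain constraints known from data, together with a probabilistic feasibility certificate.

All these methods receive the agents as part of their input. Falsone et al. (2020) close by asking how to extract them from a monolithic MILP, with predictive control of Mixed Logical Dynamical (MLD) systems (Bemporad and Morari, 1999) in mind. Such a description need not use the agents' own variables. For instance, writing the continuous inputs as a state feedback plus a correction and eliminating the states can turn local constraints into dense ones.

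Most work on structure detection permutes rows and columns (Borndörfer et al., 1998; Aykanat et al., 2004; Bergner et al., 2015). Closest to our purpose is the hypergraph partitioning heuristic of Manieri et al. (2022). The underlying separator problem has approximation and parameterized algorithms (Drange et al., 2016; Lee, 2019; Dvořák et al., 2021), which also rely on the sparsity pattern. Chan et al. (2022) and Briański et al. (2024) allow row operations, with polynomial running times when a depth parameter and the size of the entries are bounded. Exact Cartesian products of polytopes, which correspond to $p=0$, can be recognized efficiently (Aprile et al., 2021). Trying every set of $p$ rows is exponential in $p$, which in control problems grows with the horizon.

Our goal is to handle arbitrary affine changes of variables in time polynomial in the whole input. The main observation is that the spare capacity required by tightening also reveals the structure. The results concern three aspects of the problem.

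**Coordinates:** if coupling constraints of rank $r$ strictly tolerate deviations of $r$ agents in the linear relaxation, then $n$ linear programs undo the change of variables (Theorem 1). The exact tolerance threshold for two structures to share coordinates is $\sqrt r$ (Theorem 2). Without a margin, the task is NP-hard already with two binary variables (Proposition 1).

**Agents:** under the hypothesis of Theorem 1, and with at most $k$ integer variables per agent, maximum flows recover all but $p(k+p)$ of the indecomposable agents that own integer variables. Recovery is exact if every coupling constraint involves more than $k+p$ such agents (Theorem 3).

**Solution quality:** if the hidden convexified problem stays strictly feasible under a tightening by $p(k+p)$ ranges, a feasible solution with a performance bound can be computed using only subproblems with at most $k$ integer variables (Theorem 4). Exact recovery is not needed, and it is NP-hard even then (Proposition 2).

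## 2. MILP with a hidden multi-agent structure

We are given the program

$$
\begin{aligned}
\min_{x\in\mathbb R^n}\quad & c^\top x\\
\text{subject to:}\quad & a_e^\top x\le d_e,\quad e\in R,\\
& z_t(x):=g_t^\top x+h_t\in\mathbb Z,\quad t\in T.
\end{aligned}
\tag{$\mathcal P$}
$$

The data are rational and all $a_e$ and $g_t$ are nonzero. The linear relaxation $P=\{x:a_e^\top x\le d_e,\ e\in R\}$ is assumed nonempty and bounded. We call the elements of $R$ *rows* and the $z_t$ *integer variables*. Equations, such as system dynamics, are assumed to have been eliminated, which is why integrality is imposed on affine functions.

**Definition 1** A *structure* of $\mathcal P$ consists of a direct sum $\mathbb R^n=V_1\oplus\dots\oplus V_m$ and a set $C\subseteq R$ of *coupling rows* such that:

1. Each linear form $a_e$, $e\notin C$, and each $g_t$ is *local*, meaning that it vanishes on all the $V_i$ except one. That agent $i$ *owns* it.
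2. The set $Q_i\subseteq V_i$ defined by the non-coupling rows of agent $i$ is bounded.

The *coupling rank* is the rank of $\{a_e:e\in C\}$.

Write $x=\sum_i x_i$ with $x_i\in V_i$, and set $Q=\sum_iQ_i$. Let $X_i$ be the set of points of $Q_i$ that satisfy the integrality requirements of agent $i$. Then $\mathcal P$ is the constraint-coupled program

$$
\min\Big\{\sum_{i=1}^m c^\top x_i:\ \sum_{i=1}^m a_e^\top x_i\le d_e\ (e\in C),\quad x_i\in X_i\ (i=1,\dots,m)\Big\}.
$$

Neither $C$, nor $m$, nor the subspaces are known.

A linear coordinate system *exposes* a structure if every coordinate is a local form. Agent $i$ then owns $n_i=\dim V_i$ coordinates, and its rows and integer variables depend on these alone. The constraint matrix is thus block-angular up to a permutation.

An agent is *discrete* if it owns an integer variable. It is *indecomposable* if $V_i$ cannot be split into two nonzero subspaces with its rows and integer variables remaining local. A row $e$ *involves* agent $i$ if $a_e$ does not vanish on $V_i$.

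**Definition 2** For an integer $\tau\ge0$, a structure is *$\tau$-tolerant* if there is $x^*\in Q$ such that every $x\in Q$ differing from $x^*$ in at most $\tau$ components $x_i$ satisfies all coupling rows strictly.

The point $x^*$ need not be known, integral or close to optimal. To relate tolerance to tightening, define the *range* of a coupling row as

$$
\gamma_e=\max_i\Big(\max_{x_i\in Q_i}a_e^\top x_i-\min_{x_i\in Q_i}a_e^\top x_i\Big),
\tag{1}
$$

and define the cost range $\gamma_0$ in the same way with $c$ in place of $a_e$. The tightened convexified problem has value

$$
J(\theta)=\inf\big\{c^\top x:\ x_i\in\operatorname{conv}X_i\ (i=1,\dots,m),\quad a_e^\top x<d_e-\theta\gamma_e\ (e\in C)\big\},
\tag{2}
$$

with $\inf\emptyset=+\infty$. If $\theta$ is a nonnegative integer and $J(\theta)<\infty$, the structure is $\theta$-tolerant.

The tightening of Vujanic et al. (2016) corresponds to $\theta=|C|$. Our condition is stronger than feasibility of their tightened problem in two respects: the inequalities are strict, and the ranges in (1) are taken over $Q_i$ instead of $X_i$. If the ranges stay bounded and the available slack grows linearly with $m$, any fixed tolerance holds for large $m$.

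Some hypothesis is necessary, as the next result shows.

**Proposition 1** *For programs with two binary variables, let $p^*$ be the least number of coupling rows in a structure that gives them different owners. It is NP-hard to approximate $p^*$ within any constant factor, and NP-hard to compute coordinates exposing a structure that attains $p^*$.*

**Proof** Consider rational equations $u_j^\top w=\beta_j$, where without loss of generality the $u_j$ span the space. The least number $\nu$ of violated equations is NP-hard to approximate within any constant factor (Arora et al., 1997). Put $f_j=u_j^\top w-\beta_jz_2$. Build a MILP with continuous $w$, integer $z_1,z_2\in[0,1]$, and the four rows $\pm f_j\pm z_1\le1$ for each $j$.

Let $w^0$ violate $\nu$ equations. The satisfied $u_j$ span the space, since otherwise one more equation could be satisfied. Take agents with coordinates $(w-w^0z_2,z_1)$ and $z_2$. The rows of the satisfied equations are local and the local sets are bounded, so $p^*\le4\nu$.

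Conversely, take a structure separating $z_1$ from $z_2$. Let $U_i$ be the space of forms that vanish on every $V_{i'}$ with $i'\neq i$, and say $z_1\in U_1$. Suppose no row of equation $j$ is coupling. Then $f_j+z_1$ and $f_j-z_1$ are nonzero local forms with difference $2z_1$. The sum of the $U_i$ is direct, so both lie in $U_1$, and so does $f_j$. As $z_2\notin U_1$, some vector with $z_2=1$ is annihilated by $U_1$. Its $w$-part solves all these equations, so $\nu\le|C|$. Hence $\nu\le p^*\le4\nu$.

In coordinates exposing an optimal structure, a minimum cut finds at most $p^*$ rows whose removal disconnects $z_1$ from $z_2$. The preceding paragraph did not use boundedness, so this cut has at least $\nu$ rows and approximates $\nu$ within a factor 4. ■

## 3. Structure recovery with feasibility and performance guarantees

We first recall how a known structure is used, see Vujanic et al. (2016). Each $\operatorname{conv}X_i$ is the convex hull of finitely many points of $X_i$. In terms of weights on these points, the convexified problem is a linear program with $m$ normalization equations and $|C|$ coupling rows. A basic solution has at most $m+|C|$ positive weights, so at most $|C|$ agents use more than one point. Each of them can select the cheapest point it uses. The cost does not increase, and row $e$ increases by at most $|C|\gamma_e$.

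Separation for the dual of this linear program consists of one local MILP per agent. The ellipsoid method therefore gives a basic optimal solution in polynomial time with polynomially many local solves (Grötschel et al., 1988).

### 3.1. Coordinates

A similar counting argument applies to directions. A direction annihilated by $n-1$ independent rows can move only a few agents, because few of those rows can be coupling. In a tolerant structure, a longest chord of $P$ in such a direction is limited by local rows alone. Its dual multipliers then point to a local row. Algorithm 1 repeats this step until it has a basis of local rows.

---

**Algorithm 1** Recovery of the coordinates

1. Choose rows $e_1,\dots,e_n$ with linearly independent normals.
2. **for** $j=1$ **to** $n$ **do**
3. &emsp; Compute $v\ne0$ with $a_{e_l}^\top v=0$ for all $l\ne j$.
4. &emsp; Solve $\max_{x,s}\{s:\ x\in P,\ x+sv\in P\}$. Let $\mu_f\ge0$, $f\in R$, be optimal multipliers of the constraints $x+sv\in P$.
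5. &emsp; Replace $e_j$ by any row $f$ with $\mu_f\,a_f^\top v>0$.
6. **end for**
7. **return** the coordinates $y_j=a_{e_j}^\top x$, $j=1,\dots,n$.

---

**Theorem 1** *Algorithm 1 runs in polynomial time. Its output simultaneously exposes, for every $r$, every $r$-tolerant structure of $\mathcal P$ with coupling rank at most $r$.*

**Proof** The program in step 4 is feasible with $s=0$, and it is bounded because $P$ is. The dual equation for the free variable $s$ is $\sum_f\mu_fa_f^\top v=1$, so step 5 can be carried out. Since $a_f^\top v\neq0$, the selected rows remain independent. Each $v$ is computed from rows of the input, so all $n$ linear programs have polynomial encoding length.

Fix a structure as in the statement. We claim that the row $f$ chosen in step 5 is never in $C$. Let $\mathcal B=\{e_l:l\ne j\}$. By independence, $\mathcal B$ contains at most $r$ coupling rows.

If it contains exactly $r$, these span all the coupling rows. Every coupling row then vanishes on $v$, and the claim follows.

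Otherwise $\mathcal B$ contains at least $n-r$ non-coupling rows. Let agent $i$ own $l_i$ of them. Then $l_i\le n_i$ and $\sum_i(n_i-l_i)\le r$. If $l_i=n_i$, these rows form a basis of the dual of $V_i$, so $v_i=0$. Hence $I=\{i:v_i\ne0\}$ has at most $r$ elements.

Let $(x,s)$ be optimal in step 4. With $x^*$ from Definition 2, set

$$
\tilde x_i=\begin{cases}x_i,&i\in I,\\ x_i^*,&i\notin I.\end{cases}
$$

Both $\tilde x$ and $\tilde x+sv$ lie in $Q$ and differ from $x^*$ only on $I$. They therefore satisfy every coupling row strictly, and $(\tilde x,s)$ is also optimal. Complementary slackness gives $\mu_e=0$ for all $e\in C$, which proves the claim.

Each position $j$ is overwritten once, so all the final rows are local. The algorithm made no use of the structure we fixed, so the conclusion holds for all of them. ■

Theorem 1 shows in particular that sufficiently tolerant structures cannot contradict each other. The next result gives the exact tolerance at which this begins.

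**Theorem 2** *Let $r\ge1$. Any two $\tau$-tolerant structures of coupling rank at most $r$ are exposed by a common coordinate system if $\tau\ge\sqrt r$. For every $r\ge2$ that is a power of two, this is false whenever $\tau<\sqrt r$.*

**Proof** Mark the objects of the second structure with a prime, and let

$$
K=\{v:\ a_e^\top v=0\ \text{ for all } e\notin C\cup C'\}.
$$

If $K=\{0\}$, any basis of rows outside $C\cup C'$ exposes both structures. Suppose that $K\neq\{0\}$.

Since $Q$ is bounded, the rows outside $C$ have rank $n$. Removing those in $C'$ lowers the rank by at most $r$, so $\dim K\le r$. The rows defining $K$ are local, so $K$ is the direct sum of the spaces $K\cap V_i$. Consider

$$
S=K\cap(Q-Q)=\sum_i S_i,\qquad S_i=K\cap(Q_i-Q_i),
$$

and define $S'$ likewise. These sets are compact, convex and symmetric. By tolerance, no row of $C\cup C'$ is tight on all of $P$. Thus $K$ is parallel to the affine hull of $P$. As $S$ and $S'$ contain $K\cap(P-P)$, both are neighborhoods of $0$ in $K$. Interiors and volumes below are taken in $K$.

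Call $v$ *sparse* if at most $\tau$ of its components in the first structure are nonzero. We claim that

$$
v\in S\text{ sparse}\quad\Longrightarrow\quad v\in\operatorname{int}S'.
\tag{3}
$$

Indeed, $v=x^+-x^-$ for points $x^\pm\in Q$ that agree with $x^*$ wherever $v_i=0$. Both points lie in $P\subseteq Q'$ and satisfy the rows of $C$ strictly. Each row defining $Q'$ either belongs to $C$ or vanishes on $K$. Hence $x^++u\in Q'$ for all small $u\in K$, so $v+u\in S'$. This proves (3).

By John's theorem, a convex body contains a unique ellipsoid of largest volume (see Ball, 1997). Let $\mathcal E$ and $\mathcal E'$ be those of $S$ and $S'$. Changing the sign of one component preserves $S$, and hence $\mathcal E$. So $\mathcal E$ is centered at $0$, and the spaces $K\cap V_i$ are orthogonal for its Euclidean norm.

Every $v\in\mathcal E$ can therefore be written as $\sum_i\alpha_iu_i$, with at most $r$ terms, where $u_i\in\mathcal E\cap V_i\subseteq S_i$, $\alpha_i\ge0$ and $\sum_i\alpha_i^2\le1$. Then

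$$
0\le\alpha_i\le1,\qquad\sum_i\alpha_i\le\sqrt r\le\tau.
$$

As $\tau$ is an integer, $\alpha$ is a convex combination of 0–1 vectors with at most $\tau$ ones. So $v$ is a convex combination of sparse points of $S$. By (3), $\mathcal E\subset\operatorname{int}S'$, and hence $\operatorname{vol}\mathcal E<\operatorname{vol}\mathcal E'$. Exchanging the two structures gives the opposite inequality, a contradiction.

For sharpness, let $H$ be an orthogonal $r\times r$ matrix with entries $\pm1/\sqrt r$, and take $T=\emptyset$ and

$$
P=\{x:\|x\|_\infty\le1,\ \|Hx\|_\infty\le1\}.
$$

Either set of bounds defines $r$ scalar agents, with the other set as coupling rows of rank $r$. Taking $x^*=0$ shows that both structures are $\tau$-tolerant for $\tau<\sqrt r$. No nonzero form is local in both. ■

The example is a pair of maximally incoherent bases, as in the uncertainty principle of Donoho and Stark (1989).

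### 3.2. Agents

From now on, integers $k,p\ge1$ are given. A *$(k,p)$-structure* has at most $p$ coupling rows and at most $k$ integer variables per agent. The numbers of continuous variables and of local rows are unrestricted.

Write $\mathcal P$ in the coordinates returned by Algorithm 1. Let $G$ be the graph with one node for each coordinate, row and integer variable, in which a coordinate is adjacent to the rows and integer variables that depend on it.

For a row $e$, let $\varphi(e)$ be the largest number of paths from $e$ to nodes of $T$ that are pairwise disjoint except at $e$. This is a maximum flow value. Define

$$
C_0=\{e\in R:\varphi(e)>k+p\},\qquad p_0=|C_0|,\qquad q=p-p_0.
\tag{4}
$$

This test adapts the high-degree rule for separator problems (see Drange et al., 2016) so that it counts only integer variables. We call the connected components of $G-C_0$ *blocks*. They give an exact constraint-coupled reformulation of $\mathcal P$ with coupling rows $C_0$.

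**Theorem 3** *Consider any $(k,p)$-structure with indecomposable agents that satisfies the hypothesis of Theorem 1. Then:*

1. *$C_0\subseteq C$, and each agent lies within one block.*
2. *At most $q$ blocks contain rows of $C$, and together they contain at most $q(k+p)$ discrete agents. Every other block is exactly one agent.*
3. *If every coupling row involves more than $k+p$ discrete agents, then $C_0=C$ and the blocks are exactly the agents.*

**Proof** By Theorem 1 the structure is exposed. The subgraph of each agent is connected, since otherwise its coordinates would split it. So the agents are the components of $G-C$.

Let $e\notin C$ be owned by agent $i$. A path from $e$ to $T$ either passes through a node of $C$ or ends at an integer variable of agent $i$. Disjointness gives $\varphi(e)\le p+k$, which proves part 1.

Let $e\in C$. For each discrete agent that $e$ involves, there is a path from $e$ to $T$ whose other nodes lie in that agent. These paths meet only at $e$. A row of $C\setminus C_0$ therefore involves at most $k+p$ discrete agents, which proves part 3.

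There are at most $q$ rows in $C\setminus C_0$. A block containing none of them is a component of $G-C$. In any other block, every agent is adjacent to one of them. This proves part 2. ■

In case 3, existing decomposition methods apply to the recovered program under their usual assumptions.

### 3.3. Solution

When recovery is incomplete, a block formed by merging agents may have too many integer variables or too large a range. Algorithm 2 marks such blocks and fixes their integer variables before tightening.

To do so with small subproblems, it merges groups of variables only when they conflict. This uses the fact that minimal conflicts in a product system lie in one factor, which Dey et al. (2018) exploited for the feasibility pump.

The range of a row on a block is defined as in (1), over the polytope given by the rows of that block. Values assigned to a set of integer variables are *consistent* if some point of $P$ attains them. This is tested by one linear program.

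---

**Algorithm 2** Solution of a MILP with a hidden $(k,p)$-structure

1. Run Algorithm 1. Compute $C_0$, $p_0$, $q$ and the blocks from (4).
2. Mark all blocks with more than $k$ integer variables. For each $e\in C_0$, also mark the $q$ blocks on which $e$ has the largest range, or all blocks if there are fewer.
3. Put each integer variable of a marked block in a group of its own.
4. **repeat**
5. &emsp; For each group separately, find consistent integer values by solving a MILP over $P$ with integrality imposed only on that group.
6. &emsp; If the values are jointly inconsistent, find an inclusion-minimal inconsistent family of groups and merge it into one group.
7. **until** the values found in step 5 are jointly consistent. Fix these values.
8. For $e\in C_0$, let $\hat\gamma_e$ be its largest range on an unmarked block, or $0$ if there is none.
9. Convexify the feasible set of each block, replace $d_e$ by $d_e-p_0\hat\gamma_e$ for $e\in C_0$, and compute a basic optimal solution in the weights.
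10. In each unmarked block, select the cheapest point with positive weight. In each marked block, keep the convex combination. **return** the resulting point.

---

**Theorem 4** *Let $\theta=p(k+p)$, and suppose that $\mathcal P$ has a $(k,p)$-structure with $J(\theta)<\infty$. Then Algorithm 2 runs in polynomial time, apart from polynomially many calls to a solver for MILPs with at most $k$ integer variables. Its output $\hat x$ is feasible for $\mathcal P$, and for every such structure*

$$
c^\top\hat x\le J(\theta)+\theta\gamma_0.
\tag{5}
$$

**Proof** Fix such a structure. Splitting an agent leaves $\sum_i\operatorname{conv}X_i$ unchanged and does not increase the ranges, so we may assume that the agents are indecomposable. The structure is $\theta$-tolerant and $\theta\ge p$, so Theorem 3 applies.

Call a block *mixed* if it contains a row of $C$. Call a discrete agent *exceptional* if it lies in a mixed or marked block. Blocks with more than $k$ integer variables are mixed. At most $p_0q$ non-mixed blocks are marked, and each is a single agent. The number $\ell$ of exceptional agents thus satisfies

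$$
\ell+p_0\le q(k+p)+p_0q+p_0=qk+p^2-p_0^2+p_0\le\theta.
\tag{6}
$$

Moreover, $\hat\gamma_e\le\gamma_e$ for $e\in C_0$. To see this, take an unmarked block together with the $q$ blocks marked for $e$. One of these $q+1$ blocks is not mixed, so its range is at most $\gamma_e$. The range of the unmarked block is no larger.

Consider steps 3–7. The variables concerned belong to at most $\ell\le\theta$ agents. Values for any subset of them are consistent if and only if, for each agent $i$, its values are attained in $Q_i$. Necessity is clear. For sufficiency, place all other agents at $x^*$ and use tolerance.

We show by induction that each group belongs to one agent. This holds initially. While it holds,each MILP in step 5 has at most $k$ integer variables, and it is feasible because $X_i\neq\emptyset$. By the criterion above, an inconsistent family contains an inconsistent subfamily belonging to one agent. A minimal family therefore belongs to one agent, and merging it preserves the property.

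Such a family has at least two groups, and it is found by trying to discard the groups one at a time. So there are at most $|T|$ merges. At termination, each discrete agent in a marked block has a point of $X_i$ with the fixed values.

We now construct a feasible point for step 9. Take any $\bar x$ feasible in (2). Replace the component of each exceptional agent by a point of $X_i$, using the fixed values when its block is marked. By (6), the resulting $\tilde x$ satisfies

$$
c^\top\tilde x\le c^\top\bar x+\ell\gamma_0,\qquad
a_e^\top\tilde x<d_e-(\theta-\ell)\gamma_e\le d_e-p_0\gamma_e\quad(e\in C).
$$

In each mixed or marked block, $\tilde x$ satisfies all rows, including those of $C\setminus C_0$, as well as all integrality requirements and fixed values. In every other block it lies in $\operatorname{conv}X_i$. Since $\hat\gamma_e\le\gamma_e$, it is feasible in step 9. Taking the infimum over $\bar x$ bounds the optimal value of that step by $J(\theta)+\theta\gamma_0$.

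Unmarked blocks have at most $k$ integer variables, and marked blocks have none left free. Step 9 can thus be carried out as recalled at the start of this section. Step 10 changes at most $p_0$ blocks, all unmarked. It does not increase the cost, and it increases row $e\in C_0$ by at most $p_0\hat\gamma_e$. Marked blocks remain feasible because their feasible sets are convex. Hence $\hat x$ is feasible and satisfies (5). ■

By Lenstra (1983), the total running time is polynomial for fixed $k$, with no restriction on $p$, $m$ or the continuous dimension of the agents. The usual Slater condition turns (5) into a bound on suboptimality.

**Corollary 1** *Suppose that a $(k,p)$-structure with $m$ agents has a point $\bar x\in\sum_i\operatorname{conv}X_i$ with $a_e^\top\bar x<d_e-\zeta m\gamma_e$ for all $e\in C$, where $\zeta m\ge p(k+p)$. If $J^\star$ is the optimal value of $\mathcal P$, then*

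$$
c^\top\hat x-J^\star\le p(k+p)\Big(1+\frac1\zeta\Big)\gamma_0.
$$

**Proof** The point $\bar x$ shows that $J(\theta)<\infty$, so $\mathcal P$ is feasible by Theorem 4. Mix an optimal solution of $\mathcal P$ with $\bar x$, giving $\bar x$ the weight $\eta=\theta/(\zeta m)\in(0,1]$. The mixture is feasible in (2) and costs at most $J^\star+\eta m\gamma_0$. Now apply (5). ■

For fixed $k$, $p$, $\zeta$ and $\gamma_0$, this bound is independent of the number of agents.

The results also apply to the data-driven program of Falsone et al. (2020) whenever the sampled instance has the required margin. Scenarios add only local rows, so $k$ and $p$ do not grow with the data-set. The proof of their Theorem 1 covers all points satisfying the sampled constraints. Their probabilistic certificate therefore holds for $\hat x$ with the same sample size.

Finally, the treatment of unresolved blocks in Algorithm 2 cannot be replaced by exact recovery unless P = NP.

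**Proposition 2** *It is NP-hard to find a $(1,p)$-structure, even under the promise that one satisfying the hypothesis of Theorem 4 exists.*

**Proof** It is NP-hard to decide whether three terminals of a graph can be pairwise separated by deleting at most $p$ edges (Dahlhaus et al., 1994). Let $L=2p(p+1)+1$. Introduce $x_u\in[0,1]$ for each vertex, with $x_u$ integer at the terminals. For each edge $f=uv$, introduce continuous variables $s_{f,1},\dots,s_{f,L}\in[0,1]$ and the row

$$
x_u+x_v+\sum_{l=1}^Ls_{f,l}\le L.
$$

List each bound $p+1$ times.

Given a separating set of at most $p$ edges, take their rows as $C$ and the remaining connected components as agents. This is a $(1,p)$-structure with $\gamma_e\le2$, and the origin shows that $J(p(p+1))<\infty$.

Conversely, in any $(1,p)$-structure some copy of each bound is local. The given coordinates therefore expose the structure, and both ends of each non-coupling edge have the same owner. The coupling edges separate the terminals. ■

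## 4. Conclusions

We studied how to recover the separable structure of a monolithic MILP when the variables have undergone an unknown affine transformation. A strict resource margin in the linear relaxation, of the size used for constraint tightening, is enough to undo the transformation in polynomial time. With a margin larger by a factor $k+p$, subproblems with at most $k$ integer variables give a feasible solution, whose suboptimality under a Slater condition is independent of the number of agents.

The recovery is centralized and assumes exact model data. The margin hypothesis also excludes coupling equations that leave no slack. Three questions remain open: whether polynomial-time recovery is possible at the threshold $\sqrt r$ of Theorem 2, whether the factor $k+p$ in Theorem 4 can be removed, and whether recovery is stable when the subsystems are only approximately decoupled. The last would matter most for MLD models identified from noisy measurements.
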